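\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title[Probability Spaces for Mean-field Singular Control]{Mean-field Singular Control Admits a Universal Separable Probability Space Only in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study relaxed-singular control of mean-field stochastic differential equations with bounded regular coefficients, and ask whether the probability space can be fixed before the cost is known. Suppose that the diffusion is uniformly elliptic and that the singular control acts, at constant positive prices, along constant directions spanning at least a plane. For every separable filtered probability space we construct a running cost whose minimum is attained on another space but not on the given one, whatever the initial state and the driving Brownian motion. A single cost does this for all Brownian and L\'evy filtrations. For the planar monotone follower the cost is smooth and compactly supported. In contrast, for a scalar state and nonnegative prices, Wiener space with one uniform variable added at time zero carries an integrable optimal control whenever any space does. Finally, for nondegenerate diffusion and square-integrable controls that are optimal over all spaces, the relaxed maximum principle holds in any filtration with no orthogonal martingale in the adjoint equation.
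\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\F,(\F_t),P)$. We are concerned with the $\R^n$-valued mean-field system
\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd X(t)&=\int_U b(t,X(t),\E X(t),a)\,\mu(t,\dd a)\,\dd t\\
&\qquad+\sigma(t,X(t),\E X(t))\,\dd W(t)+G(t)\,\dd\eta(t),\\
X(0)&=x_0,
\end{aligned}\right.
\end{equation}
where $\mu$ is a measure-valued control and $\eta$ is a nondecreasing control. The goal is to minimize $J(\mu,\eta)=\E\Gamma$, where
\begin{equation}\label{cost}
\begin{aligned}
\Gamma={}&\int_0^T\!\!\int_U f(t,X(t),\E X(t),a)\,\mu(t,\dd a)\,\dd t\\
&+h(X(T),\E X(T))+\int_0^T\varphi(t)\cdot\dd\eta(t).
\end{aligned}
\end{equation}

The maximum principle for singular controls goes back to Cadenillas and Haussmann \cite{CH}. Its relaxed form is due to Bahlali, Djehiche and Mezerdi \cite{BDM}, and Zhang \cite{Z} formulated it for \eqref{state}--\eqref{cost}. The purpose of relaxation is to obtain necessary conditions for a control that actually exists. Two conventions meet here. The adjoint equation in \cite{Z} is driven by $W$ alone, as is appropriate in a Brownian filtration. The definition of a relaxed control, however, lets the probability space vary. So it is natural to ask whether the space can be fixed and, if not, whether the adjoint equation survives.

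Without convexity, existence theorems are proved by compactness of laws, and they produce the space together with the control. See Haussmann and Suo \cite{HS} and Cohen \cite{C}, and for mean-field models Fu and Horst \cite{FH} and Bahlali, Mezerdi and Mezerdi \cite{BMM}. In two basic situations this freedom is not needed. Convex coercive follower problems have optimal controls adapted to the noise (Li and \v Zitkovi\'c \cite{LZ}). So do classical problems with bounded controlled drift and uniformly elliptic Lipschitz diffusion, by dynamic programming and Veretennikov's theorem \cite{Ver}.

On the other hand, equations without strong solutions, such as Tsirelson's \cite{T}, do occur in control. Wang and Zhang \cite{WZ} give a problem with controlled diffusion and nondifferentiable cost which has no strong optimum. Cox and Robinson \cite{CR} meet such equations in the control of martingales. These examples concern adaptedness to the driving Brownian motion. Our question is different, since we allow any separable filtration and any Brownian motion in it.

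We prove three results, under the hypotheses listed in Section 2.
\begin{enumerate}
\item Let $\sigma$ be uniformly elliptic, and let $G$ and $\varphi>0$ be constant with $\operatorname{rank}G\ge2$. For \emph{every} such system and \emph{every} separable filtered space, there is a cost whose minimum is attained elsewhere but not on that space (Theorem \ref{neg}). This holds for all initial states. Relaxation, initial randomization and additional Brownian or Poisson noises do not help.
\item Let $n=1$ and $\varphi\ge0$. Then any integrable control on any space can be replaced, with the same laws of $X(t)$ and no greater cost, by one that uses only $W$ and a single uniform variable drawn at time zero (Theorem \ref{pos}). Thus a universal separable space exists exactly when $n=1$.
\item Let $\sigma\sigma^*$ be invertible. At a square-integrable control that is optimal over all spaces, the martingale part of the adjoint process is an integral against $W$, whatever the filtration (Theorem \ref{smp}). The adjoint equation of \cite{Z} therefore remains valid when the optimal state cannot be realized in any Brownian filtration. In the weak maximum principles of \cite{ABC,LZ} the martingale is left unspecified.
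\end{enumerate}

The obstruction behind the first result comes from Vershik's theory of filtrations \cite{V}; see also \'Emery and Schachermayer \cite{ES}. We use his iterated Kantorovich metrics and the argument of his lacunary isomorphism theorem. We also use a version of Tsirelson's chain over finite fields, which is described and developed by Ceillier and Leuridan \cite{CL}. The facts we need about these objects are proved below. The new step is to show that a regular Markovian cost can force every optimal singular control to run such a chain. The second result uses the lattice structure of scalar controls, as in \cite{DFFN}, and projection and Koml\'os compactness, as in \cite{LZ}.

Section 2 fixes the notation. Section 3 treats the multidimensional problem and Section 4 the scalar one. Section 5 is devoted to the necessary conditions.

\section{Notations and Formulation of the Problem}

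Fix $T>0$ and a nonempty compact metric space $U$. A \emph{basis} is a filtered probability space $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ with $\F=\F_T$ which satisfies the usual conditions and carries a $d$-dimensional $(\F_t)$-Brownian motion. A \emph{reference system} is a basis together with a choice $W$ of such a Brownian motion.

A basis is \emph{separable} if $L^2(\Omega,\F,P)$ is separable. This includes every completed Borel probability on a Polish space, with any filtration. It is a \emph{L\'evy basis} if $\F_t=\F_0\vee\sigma(L(s):s\le t)$, where $L$ is a right-continuous process with finitely or countably many real components and $L(t)-L(s)$ is independent of $\F_s$ for $s<t$. Here $\F_0$ is arbitrary.

\begin{definition}
A \emph{control} on a reference system is a pair $(\mu,\eta)$ with the following properties. The process $\mu$ is progressively measurable with values in the set $\mathcal P(U)$ of probability measures on $U$. The process $\eta$ is $\R^m$-valued, adapted, left-continuous and componentwise nondecreasing, with $\eta(0)=0$ and $\E|\eta(T)|<\infty$.

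A control is \emph{strict} if $\mu(t)=\delta_{u(t)}$, and \emph{square-integrable} if $\E|\eta(T)|^2<\infty$. It is \emph{weakly optimal} if it minimizes $J$ over all controls on all reference systems.
\end{definition}

We use the following hypotheses.
\begin{enumerate}
\item[\textbf{(H1)}] The functions $b(t,x,y,a)$, $\sigma(t,x,y)$, $f(t,x,y,a)$ and $h(x,y)$ are bounded and continuous, with bounded continuous first derivatives in $(x,y)$. The functions $G:[0,T]\to\R^{n\times m}$ and $\varphi:[0,T]\to\R^m$ are continuous.
\item[\textbf{(H2)}] $\sigma\sigma^*\ge c_0I$ for some $c_0>0$.
\item[\textbf{(H3)}] $\sigma$ is Lipschitz in $t$, uniformly in $(x,y)$. Both $G$ and $\varphi$ are constant, all $\varphi_l$ are positive, and $\operatorname{rank}G\ge2$.
\end{enumerate}
Under (H1), Picard iteration for $X-\int G\,\dd\eta$ gives a unique solution of \eqref{state} for each control.

Integrals $\int_0^t\cdots\dd\eta$ are taken over $[0,t)$, so $X$ is left-continuous with right limits. For a function $\psi(t,x)$ we write
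\[
\overline\psi(t)=\int_0^1\psi\big(t,X(t)+r(X(t+)-X(t))\big)\,\dd r .
\]
In It\^o's formula for $v(t,X(t))$, the whole contribution of $\eta$, including its jumps, is then $\int\overline{\nabla v}\cdot G\,\dd\eta$. The columns of $G$ are denoted by $G_l$. For probability measures we put $\|\gamma-\gamma'\|=\sup_B|\gamma(B)-\gamma'(B)|$.

\section{Multidimensional Singular Optimal Control Problem}

\subsection{Nonexistence on a prescribed basis}

\begin{theorem}\label{neg}
Let $b,\sigma,G,\varphi$ satisfy (H1)--(H3), and let $\mathfrak B$ be a separable basis. There are $V,g\in C_c^\infty((0,T)\times\R^n)$ such that, for
\begin{equation}\label{f}
h=0,\qquad f=g-\partial_tV-b\cdot\nabla V-\tfrac12\operatorname{tr}(\sigma\sigma^*D^2V)
\end{equation}
and every $x_0\in\R^n$, the following hold.
\begin{enumerate}
\item[(i)] On every reference system $\inf J=0$, and the infimum is approached by strict square-integrable controls.
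\item[(ii)] On some separable reference system, a strict square-integrable control has $J=0$.
\item[(iii)] On $\mathfrak B$, with any choice of $W$, every control has $J>0$.
\end{enumerate}
There is also one pair $(V,g)$ for which (i) and (ii) hold and (iii) holds on all L\'evy bases.
\end{theorem}

The costs \eqref{f} satisfy (H1). The simplest system already gives the following.

\begin{corollary}\label{follower}
There is $f\in C_c^\infty((0,T)\times\R^2)$ such that, for every $x_0$, the monotone follower problem of minimizing
\[
\E\Big[\int_0^Tf(t,x_0+W(t)+\eta(t))\,\dd t+\eta_1(T)+\eta_2(T)\Big],
\]
with $W$ a standard planar Brownian motion, has a weakly optimal control but has no minimizer on any L\'evy basis.
\end{corollary}

The cost will force two coordinates to overwrite each other in turn, at times $t_k\downarrow T/2$. At each of these times one coordinate is raised to a level which is a step function of the other. The coarse position of the other coordinate stores a symbol, and its fine position supplies fresh randomness. To prove the theorem we need four lemmas.

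\subsection{Construction of the cost}

\emph{Two directions.} The polyhedron
\[
\{p\in\R^n:\varphi_l+G_l\cdot p\ge0\text{ for all }l\}
\]
has $0$ in its interior, and its minimal faces have codimension $\operatorname{rank}G\ge2$. Hence it has a face of codimension two. Let $p^\circ$ be a relative interior point of that face, and call $l$ \emph{active} if $\varphi_l+G_l\cdot p^\circ=0$.

The active columns span a plane. They lie in an open half of that plane, because $G_l\cdot p^\circ<0$. So two of them generate a cone containing the others. A linear change of the state variable preserves the hypotheses and the form of \eqref{f}. After renumbering, we may therefore assume that
\[
G_1=e_1,\quad G_2=e_2,\quad G_l=\alpha_{l1}e_1+\alpha_{l2}e_2\ \text{ with }\alpha_{li}\ge0\text{ for active }l,
\]
and that $1$ and $2$ are active.

\emph{Symbols.} For $k\ge1$ let $\mathbb K_k$ be the field with $N_k=2^{k+3}$ elements, numbered $0,\dots,N_k-1$ in any way. Put $A_k=\mathbb K_k^2$. Since $|A_{k+1}|=4N_k^2\le N_k^3$, we can assign to the elements $z\in A_{k+1}$ distinct polynomials $Q_z$ over $\mathbb K_k$ of degree at most two. Let $\gamma_k(z)$ be the uniform law on the graph of $Q_z$, which is a subset of $A_k$. Two such graphs share at most two points, so
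\begin{equation}\label{sep}
\|\gamma_k(z)-\gamma_k(z')\|\ge1-2/N_k\qquad(z\ne z').
\end{equation}
Fix injections $a_k:A_k\to[2\cdot4^{-k},3\cdot4^{-k}]$. Fix also $r_k\in(0,4^{-k-1}]$ such that distinct values of $a_k$ are more than $4r_k$ apart.

\emph{Times.} Let $(s_k)$ be positive numbers with
\begin{equation}\label{times}
s_1\le\min(1,T/8),\qquad s_{k+1}\le s_k/8 .
\end{equation}
They will be chosen later. Put
\[
\tau=T/2,\qquad t_k=\tau+s_k,\qquad I_k=[t_k,t_k+s_k^2],\qquad w_k=s_k^{3/4}.
\]
The intervals $I_k$ are disjoint and lie in $(\tau,3T/4]$. Moreover, $I_{k+1}$ ends before $\tau+s_k/2$.

\emph{Obstacles.} Call $[lw_k,(l+1)w_k)$, $l\in\mathbb Z$, a \emph{$k$-cell}. Its \emph{label} is the element $v\in\mathbb K_k$ numbered $l\bmod N_k$. On this cell put $\Phi_k=(v,Q_z(v))$, where $z\in A_{k+1}$ minimizes $|a_{k+1}(z)-lw_k|$, with ties broken arbitrarily. This defines $\Phi_k:\R\to A_k$. Let $F_k$ be the upper semicontinuous envelope of $a_k\circ\Phi_k$.

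Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$, and put $j(k)=i(k+1)$. Define
\begin{align*}
D_k&=\{(t,x):t\in I_k,\ x_{i(k)}\le F_k(x_{j(k)})\},\\
O_k&=\operatorname{int}D_k\cap\big(\R\times(-1,1)^n\big),\\
C_i&=\{(\tau,x):x_i\le0\}\cup\bigcup_{k:\,i(k)=i}D_k\qquad(i=1,2).
\end{align*}
The sets $C_i$ are closed, because $\sup F_k\to0$. The set $O=\bigcup_kO_k$ is open and relatively compact in $(0,T)\times\R^n$. Choose $g\in C_c^\infty((0,T)\times\R^n)$ with $g\ge0$ and $\{g>0\}=O$.

\begin{lemma}\label{calib}
There is $V\in C_c^\infty((0,T)\times\R^n)$ such that the functions $\psi_l=\varphi_l+G_l\cdot\nabla V$ are nonnegative and have the following properties.
\begin{enumerate}
\item[(a)] If $\psi_l(t,x)=0$, then $l$ is active and $(t,x)\in C_i$ for each $i$ with $\alpha_{li}>0$.
\item[(b)] $\psi_{i(k)}=0$ on the closure of $O_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a smooth $R$ on $(0,T)\times\R^n$ such that
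\begin{equation}\label{R}
\partial_{x_i}R\ge0,\qquad\{\partial_{x_i}R=0\}=C_i\qquad(i=1,2).
\end{equation}
Let $\mathcal C$ be the cone of smooth functions whose derivative in $x_i$ is nonnegative and vanishes on $C_i$, for $i=1,2$. Let $T_i$ be the projection of $C_i$ on the time axis; it is closed.

Take $(\bar t,\bar x)\notin C_1$. Let $\beta_0,\beta_1,\beta_2$ be smooth nonnegative bumps with small supports, positive at $\bar t,\bar x_1,\bar x_2$ respectively. Let $B_1$ be a primitive of $\beta_1$. In each of the following cases we obtain a member of $\mathcal C$ whose derivative in $x_1$ is positive at $(\bar t,\bar x)$.
\begin{itemize}
\item If $\bar t\notin T_1$, take $\beta_0(t)x_1$, with $\beta_0=0$ on $T_1$.
\item If $\bar t=\tau$, then $\bar x_1>0$. Take $\beta_0(t)B_1(x_1)$, with $\beta_0\beta_1=0$ on $C_1$. This is possible because $\sup F_k\to0$.
\item If $\bar t\in T_1\setminus\{\tau\}$, take $\beta_0(t)\big(B_1(x_1)\beta_2(x_2)+Kx_2\big)$. Here $\beta_0=0$ on $T_2$, $\beta_0\beta_1\beta_2=0$ on $C_1$, and $K\ge\sup|B_1|\sup|\beta_2'|$.
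\end{itemize}
The same applies with the indices $1$ and $2$ exchanged. By the Lindel\"of property, countably many of these functions suffice to cover the complements of $C_1$ and $C_2$. Their sum with sufficiently small positive coefficients converges locally with all derivatives, and satisfies \eqref{R}.

Next choose $\delta>0$ such that $\varphi_l+G_l\cdot p>0$ for all $l$ and all $|p|\le\delta$. Put
\[
\omega(x)=(\rho-\delta|x|)^+,\qquad v(x)=\max\big(-\omega(x),\min(p^\circ\cdot x,\omega(x))\big),
\]
with $\rho$ so large that $v(x)=p^\circ\cdot x$ on $[-2,2]^n$. Mollify $v$, and multiply it by a time cutoff with values in $[0,1]$ which equals $1$ on $[\tau,3T/4]$. We obtain $V_0\in C_c^\infty((0,T)\times\R^n)$ with $\nabla V_0=p^\circ$ on $[\tau,3T/4]\times[-1,1]^n$. Everywhere, $\nabla V_0$ lies in the convex hull of $p^\circ$ and $\{|p|\le\delta\}$. Thus $\varphi_l+G_l\cdot\nabla V_0$ is nonnegative, and it has a positive lower bound when $l$ is inactive.

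Let $\chi\in C_c^\infty((0,T)\times\R^n)$ equal $1$ near $\operatorname{supp}V_0$, and set $V=V_0+\varepsilon\chi R$. For small $\varepsilon>0$, the inactive $\psi_l$ are positive everywhere, and all $\psi_l$ are positive outside $\operatorname{supp}V_0$. On $\operatorname{supp}V_0$ we have, for active $l$,
\[
\psi_l=(\varphi_l+G_l\cdot\nabla V_0)+\varepsilon\alpha_{l1}\partial_{x_1}R+\varepsilon\alpha_{l2}\partial_{x_2}R .
\]
The three terms are nonnegative, and (a) and (b) follow from \eqref{R}.
\end{proof}

From now on $f$ and $h$ are given by \eqref{f}. Since $V$ vanishes at times $0$ and $T$, It\^o's formula gives, for every control,
\begin{equation}\label{verif}
J(\mu,\eta)=\E\int_0^Tg(t,X(t))\,\dd t+\sum_l\E\int_0^T\overline{\psi_l}(t)\,\dd\eta_l(t)\ \ge0 .
\end{equation}
We write $Y=X-G\eta$. This is a continuous It\^o process with bounded coefficients.

\begin{lemma}\label{value}
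Assertions (i) and (ii) of Theorem \ref{neg} hold for every sequence satisfying \eqref{times}.
\end{lemma}

\begin{proof}
Keep the regular control equal to a constant $u_0\in U$. For an integer $\nu\ge1$, let $\eta^\nu$ act only at the multiples $t$ of $T/\nu$. If $(t,X^\nu(t))\in O_k$ at such a time, increase $\eta^\nu_{i(k)}$ by the least amount that takes the state out of $O_k$.

By Lemma \ref{calib}(b), the last term of \eqref{verif} vanishes. The function $g$ is Lipschitz and $g(t,X^\nu(t+))=0$ at grid times. Hence the cost is at most $C\nu^{-1/2}$. Each jump in direction $i$ ends at a point with $x_i\le1$, so
\begin{equation}\label{fuel}
\eta_i^\nu(T)\le1+\sup_t|Y^\nu(t)|\qquad(i=1,2).
\end{equation}
This proves (i).

All moments of the right side of \eqref{fuel} are bounded in $\nu$. By Kolmogorov's criterion and Helly's theorem, the laws of $(W,Y^\nu,\eta^\nu)$ are tight in $C\times C\times L^2(0,T)$. By Skorokhod's theorem, copies of a subsequence converge almost surely on the unit interval to some $(W,Y,\eta)$. Take the nondecreasing left-continuous version of $\eta$ with $\eta(0)=0$. Then $X^\nu\to X:=Y+G\eta$ in $L^2(\dd t\otimes P)$. Also $\eta^\nu(T)\to\eta(T)$ in $L^2(P)$, since no control is exerted after time $3T/4$.

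Independence of increments passes to the limit, so $W$ is a Brownian motion in the usual augmentation of the filtration of $(W,Y,\eta)$. Put
\[
M(t)=Y(t)-x_0-\int_0^tb(s,X(s),\E X(s),u_0)\,\dd s .
\]
The martingale property of $M$, of $MM^*-\int\sigma\sigma^*\dd s$ and of $MW^*-\int\sigma\,\dd s$ passes to the limit too. It follows that $M=\int\sigma\,\dd W$. Thus $X$ solves \eqref{state}, and its cost is the limit of the costs of $\eta^\nu$, which is zero.
\end{proof}

\subsection{Controls of zero cost}

\begin{lemma}\label{chain}
There are numbers $\bar s_k>0$, independent of $x_0$ and of the reference system, with the following property. Suppose that \eqref{times} holds, that $s_k\le\bar s_k$ for all $k$, and that $J(\mu,\eta)=0$. Put $Z_k=\Phi_k(X_{j(k)}(t_k))$. Then there is $\Omega_0\in\F_\tau$ with $P(\Omega_0)>0$ such that
\begin{equation}\label{approx}
\E\Big[\big\|\Law(Z_k\mid\F_{t_{k+1}})-\gamma_k(Z_{k+1})\big\|\ \Big|\ \Omega_0\Big]\le2^{-k-4}\qquad(k\ge1).
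\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: consequences of zero cost.} Both terms of \eqref{verif} vanish. Since $O$ is open and $X$ is left-continuous, almost surely
\begin{equation}\label{avoid}
(t,X(t))\notin O\quad\text{for all }t .
\end{equation}
If $\overline{\psi_l}(t)=0$, then $\psi_l(t,X(t+))=0$. Hence Lemma \ref{calib}(a) gives $X=Y+\zeta_1e_1+\zeta_2e_2$, where $\zeta_i$ is nondecreasing and
\begin{equation}\label{carry}
\dd\zeta_i\ \text{ is carried by }\ \{t:(t,X(t+))\in C_i\}.
\end{equation}
We shall use the following elementary bound. If on $[s,t)$ the measure $\dd\zeta_i$ is carried by the set of times $r$ with $X_i(r+)\le a$, then
\begin{equation}\label{sk}
X_i(t)\le\max(X_i(s),a)+\operatorname*{osc}_{[s,t]}Y_i .
\end{equation}
This is clear if that set is empty. Otherwise write $X_i(t)=X_i(r+)+Y_i(t)-Y_i(r)+\dd\zeta_i((r,t))$. Take for $r$ the largest element of the set or, if there is none, let $r$ increase within the set to its supremum.

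\emph{Step 2: the event $\Omega_0$.} By \eqref{carry}, $X=Y$ on $[0,\tau]$. Put
\[
\Omega_0=\{X(\tau)\in(-\tfrac12,0)^n\}.
\]
Let $\ell$ be the affine path from $x_0$ at time $0$ to the center of this cube at time $\tau$. Let $\varrho=(\frac1{16}-|Y-\ell|^2)^+$. By It\^o's formula and (H2), the drift of $\varrho^3$ is at least
\[
12c_0\varrho\,(\tfrac1{16}-\varrho)-K_1\varrho^2\ge-K_2\varrho^3
\]
for suitable constants $K_1,K_2$. Thus $\E\varrho(\tau)^3>0$, and so $P(\Omega_0)>0$.

Write $P'$ and $\E'$ for probability and expectation conditional on $\Omega_0$. Below, $C$ depends only on $b$ and $\sigma$. Indeed, all the estimates concern times after $\tau$ and hold conditionally on $\F_\tau$.

\emph{Step 3: the label is almost uniform.} Let $j=j(k)$ and $t'=\tau+s_k/2$. With $\sigma_j$ the $j$th row of $\sigma$, set
\[
\Xi_k=X_j(t')+\sigma_j(t',X(t'),\E X(t'))\,(W(t_k)-W(t')).
\]
By \eqref{carry} no singular control acts on $[t',t_k)$. In particular, $\E X$ is Lipschitz on $[t',t_k]$. Moreover, $\dd\zeta_j$ does not charge $I_k$. Since $\sigma$ is Lipschitz, we obtain
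\begin{equation}\label{euler}
\E'\sup_{t\in I_k}|X_j(t)-\Xi_k|^2\le Cs_k^2 .
\end{equation}
Given $\F_{t'}$, the variable $\Xi_k$ is Gaussian with variance at least $c_0s_k/2$. Its density $\phi$ therefore has total variation at most $Cs_k^{-1/2}$. Comparing a Riemann sum with the integral gives
\[
\Big|\sum_{l\in\mathbb Z}\phi(x+lw)-\frac1w\Big|\le Cs_k^{-1/2}\qquad(x\in\R,\ w>0).
\]
Let $v_k$ be the label of the $k$-cell containing $\Xi_k$. Taking $w=N_kw_k$, we see that the law of $v_k$ given $\F_{t'}$ is within $CN_ks_k^{1/4}$ of the uniform law. Taking $w=w_k$, we get
\[
P'\big(\operatorname{dist}(\Xi_k,w_k\mathbb Z)\le s_k^{7/8}\big)\le Cs_k^{1/8}.
\]
Let $E_k$ be the event that $\Xi_k$ and all $X_j(t)$, $t\in I_k$, lie in the interior of one $k$-cell. By the last estimate, \eqref{euler} and Chebyshev's inequality, $P'(E_k^c)\le Cs_k^{1/8}$.

\emph{Step 4: the previous symbol is read correctly.} Let $o_k$ be the largest oscillation of a coordinate of $Y$ on $[\tau,t_k]$. Then $P'(o_k>r_{k+1})\le Cs_k/r_{k+1}^2$. We claim that
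\begin{equation}\label{read}
Z_k=(v_k,Q_{Z_{k+1}}(v_k))\quad\text{on }\ \Omega_0\cap E_k\cap E_{k+1}\cap\{o_k\le r_{k+1}\}.
\end{equation}
Work on this event, and put $i=i(k+1)=j(k)$ and $a=a_{k+1}(Z_{k+1})$.

Pushes before $t_k$ end at heights at most $3/16$. By \eqref{sk} and the monotonicity of $\zeta_1,\zeta_2$, the state stays in $(-1,1)^n$ on $[\tau,t_k]$. Pushes before $t_{k+1}$ end at heights at most $3\cdot4^{-k-2}$. Hence \eqref{sk} also gives $X_i(t_{k+1})\le4^{-k-1}<a$.

During $I_{k+1}$ the coordinate $X_{j(k+1)}$ does not jump, and it stays in an open cell on which $F_{k+1}=a$. So \eqref{avoid} forces $X_i\ge a$ in the interior of $I_{k+1}$, and thus $X_i(t_k)\ge a-o_k$. By \eqref{carry}, all pushes in direction $i$ during $[t_{k+1},t_k)$ end at heights at most $a$. Thus $X_i(t_k)\le a+o_k$ by \eqref{sk}.

If $w_k\le r_{k+1}$, the left endpoint of the $k$-cell containing $X_i(t_k)$ is within $2r_{k+1}$ of $a$. The value of $a_{k+1}$ nearest to it is then $a$. On $E_k$ the label of this cell is $v_k$, which proves \eqref{read}.

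The variable $Z_{k+1}$ is $\F_{t_{k+1}}$-measurable, and $t_{k+1}<t'$. By Steps 3 and 4, the left side of \eqref{approx} is at most
\[
C\big(N_ks_k^{1/4}+s_k^{1/8}+s_k/r_{k+1}^2\big).
\]
It remains to choose $\bar s_k$ so small that this is at most $2^{-k-4}$ and that $w_k\le r_{k+1}$.
\end{proof}

\subsection{Choice of the times}

Let $\mathcal K_1=A_1$, with the discrete metric $d_1$. Let $\mathcal K_{k+1}=\mathcal P(\mathcal K_k)$, with the Kantorovich metric $d_{k+1}$ built from $d_k$. These are compact metric spaces of diameter one. For an $\F_{t_1}$-measurable variable $Z$ with values in $A_1$, define
\[
\pi_1Z=Z,\qquad\pi_{k+1}Z=\Law(\pi_kZ\mid\F_{t_{k+1}}).
\]
A joint conditional law is a coupling of its marginals. By induction,
\begin{equation}\label{contr}
\E\,d_k(\pi_kZ,\pi_kZ')\le P(Z\ne Z').
\end{equation}
Consider the following form of Vershik's criterion, in which $\xi$ ranges over the $\F_\tau$-measurable variables with values in $\mathcal K_k$:
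\begin{equation}\label{ver}
\lim_{k\to\infty}\ \inf_\xi\ \E\,d_k(\pi_kZ,\xi)=0\quad\text{for every such }Z .
\end{equation}

\begin{lemma}\label{lac}
On a separable basis, for any numbers $\bar s_k>0$, there are $s_k\le\bar s_k$ satisfying \eqref{times} and \eqref{ver}. On a L\'evy basis, \eqref{ver} holds for every sequence satisfying \eqref{times}.
\end{lemma}

\begin{proof}
By \eqref{contr}, it suffices to check \eqref{ver} on a set of variables $Z$ which is dense in probability.

In the separable case, fix $s_1$ and a dense sequence $Z^1,Z^2,\dots$. Once $s_1,\dots,s_k$ are chosen, the variables $\pi_kZ^l$ are determined. By backward martingale convergence and right-continuity of the filtration,
\[
\Law(\pi_kZ^l\mid\F_{\tau+s})\longrightarrow\Law(\pi_kZ^l\mid\F_\tau)\quad\text{in probability as }s\downarrow0 .
\]
Choose $s_{k+1}\le\min(\bar s_{k+1},s_k/8)$ so that, for $s=s_{k+1}$ and all $l\le k$, the expected $d_{k+1}$-distance between these laws is at most $1/k$. This gives \eqref{ver}.

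On a L\'evy basis, let $\mathcal H_{l,k}=\sigma(L(t)-L(t_l):t_l\le t\le t_k)$ for $k\le l$. Since $L$ is right-continuous, the $\sigma$-fields $\F_\tau\vee\mathcal H_{l,1}$ increase to $\F_{t_1}$. Let $Z$ be measurable for one of them. By independence of increments and induction, $\pi_kZ$ is $\F_\tau\vee\mathcal H_{l,k}$-measurable for $k\le l$. Hence $\pi_kZ$ is $\F_\tau$-measurable for all $k\ge l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Take $\bar s_k$ from Lemma \ref{chain} and $s_k$ from Lemma \ref{lac}. For the statement on L\'evy bases, take any $s_k\le\bar s_k$ satisfying \eqref{times}. These choices do not involve $W$ or $x_0$. Lemma \ref{value} gives (i) and (ii).

Suppose that a control on the given basis has zero cost. Let $Z_k$ and $\Omega_0$ be as in Lemma \ref{chain}, and let $P'$ and $\E'$ again denote conditioning on $\Omega_0$.

Define $\Psi_k:A_k\to\mathcal K_k$ as follows: $\Psi_1$ is the identity, and $\Psi_{k+1}(z)$ is the image of $\gamma_k(z)$ under $\Psi_k$. By \eqref{sep} and induction,
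\begin{equation}\label{far}
d_k(\Psi_k(z),\Psi_k(z'))\ge\prod_{l<k}\Big(1-\frac2{N_l}\Big)\ge\frac34\qquad(z\ne z').
\end{equation}
Put $\epsilon_k=\E'd_k(\pi_kZ_1,\Psi_k(Z_k))$, so that $\epsilon_1=0$. Compare both $\pi_{k+1}Z_1$ and $\Psi_{k+1}(Z_{k+1})$ with $\Law(\Psi_k(Z_k)\mid\F_{t_{k+1}})$. Since $\Omega_0\in\F_\tau$, estimate \eqref{approx} gives $\epsilon_{k+1}\le\epsilon_k+2^{-k-4}$. Hence $\epsilon_k\le1/16$ for all $k$.

Let $\xi$ be $\F_\tau$-measurable with values in $\mathcal K_k$. By \eqref{far}, at most one $z\in A_k$ satisfies $d_k(\Psi_k(z),\xi)<3/8$. This $z$ is determined by $\F_\tau$, so \eqref{approx} gives
\[
P'\big(d_k(\Psi_k(Z_k),\xi)<\tfrac38\big)\le N_k^{-1}+2^{-k-4}\le\tfrac18 .
\]
Consequently
\[
\E\,d_k(\pi_kZ_1,\xi)\ge P(\Omega_0)\Big(\frac38\cdot\frac78-\frac1{16}\Big)>\frac{P(\Omega_0)}4
\]
for every $k$ and every $\xi$. This contradicts \eqref{ver}, and (iii) follows.
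\end{proof}

\begin{remark}
In Corollary \ref{follower}, no minimizing sequence on a L\'evy basis with a given $W$ converges in $\dd t\otimes P$-measure. By Fatou's lemma, the limit would be a minimizer.
\end{remark}

\section{Scalar Relaxed Singular Optimal Control Problem}

The \emph{canonical system} is the product of Wiener space and the unit interval. Its coordinates are $W$ and $\theta$, and its filtration is the completion of $\sigma(\theta,W(s):s\le t)$.

\begin{theorem}\label{pos}
Let $n=1$, assume (H1), and let $\varphi\ge0$ componentwise. For every control $(\mu,\eta)$ on any reference system, there is a control $(\bar\mu,\bar\eta)$ on the canonical system whose state $\bar X$ satisfies
\[
\Law\bar X(t)=\Law X(t)\quad(0\le t\le T),\qquad J(\bar\mu,\bar\eta)\le J(\mu,\eta).
\]
\end{theorem}

In \eqref{state} and \eqref{cost}, freeze the argument $y$ at the mean $\E X(t)$ of the given state, and drop it from the notation. A \emph{frozen solution} is a control together with the solution of the resulting equation. We need the following lemma.

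\begin{lemma}\label{sort}
Let $(X,\mu,\eta)$ and $(X',\mu',\eta')$ be frozen solutions on one reference system, with pathwise costs $\Gamma$ and $\Gamma'$. Then $X\vee X'$ and $X\wedge X'$ are the states of two frozen solutions. Their singular controls add up to $\eta+\eta'$, and their pathwise costs add up to $\Gamma+\Gamma'$.
\end{lemma}

\begin{proof}
Let $D=X-X'$ and
\[
\kappa(t)=\int_0^1\mathbf 1_{\{D(t)+r(D(t+)-D(t))>0\}}\,\dd r .
\]
Take smooth functions $\chi_\varepsilon$ which vanish on $(-\infty,0]$ and satisfy $\chi_\varepsilon'=1$ on $[\varepsilon,\infty)$ and $0\le\chi_\varepsilon''\le2/\varepsilon$. The diffusion coefficient of $D$ is bounded by $C|D|$. So the second-order term in It\^o's formula for $\chi_\varepsilon(D)$ is $O(\varepsilon)$. In the limit we get $D(t)^+=\int_0^t\kappa\,\dd D$.

Apart from countably many times, $\kappa=\mathbf 1_{\{X>X'\}}$. Hence $X\vee X'=X'+D^+$ solves the frozen equation with the controls
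\[
\kappa\mu+(1-\kappa)\mu',\qquad\int\kappa\,\dd\eta+\int(1-\kappa)\,\dd\eta' .
\]
For $X\wedge X'=X-D^+$, exchange $\kappa$ and $1-\kappa$. Both assertions on sums follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
\emph{Step 1: rearrangement.} As in the argument of Yamada and Watanabe \cite{YW}, take a sequence of copies of $(X,\mu,\eta)$ which share $W$ and are conditionally independent given $W$. Add an independent uniform variable $\theta$ at time zero. Given $W$, the law of a copy up to time $t$ depends only on $W$ up to time $t$. Thus $W$ is a Brownian motion in the joint filtration.

Sort the first $K$ copies by finitely many applications of Lemma \ref{sort}, and select the one of rank $\lceil K\theta\rceil$. This gives a frozen solution $(X^K,\mu^K,\eta^K)$ with
\[
\Law X^K(t)=\Law X(t),\qquad\E\eta^K(T)=\E\eta(T),\qquad\E\Gamma^K=J(\mu,\eta).
\]
Let $S(t)$ be the $\theta$-quantile of $\Law(X(t)\mid W)$. We take a progressively measurable version of $S$ on the canonical system. For each $t$, the Glivenko--Cantelli theorem gives $X^K(t)\to S(t)$ almost surely. These variables have a common integrable law, so the convergence also holds in $L^1(P)$ and in $L^1(\dd t\otimes P)$. In particular, $\Law S(t)=\Law X(t)$.

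\emph{Step 2: projection.} Let $\bar\mu^K$ and $\bar\eta^K$ be the conditional expectations of $\mu^K$ and $\eta^K$ given $(\theta,W)$, obtained by integrating out the copies. The future increments of $W$ are independent of the joint past. Hence $(\bar\mu^K,\bar\eta^K)$ is a control on the canonical system.

Replace $X^K$ by $S$ in the coefficients and take conditional expectations. For each $t$ we get
\begin{equation}\label{proj}
\begin{aligned}
S(t)={}&x_0+\int_0^t\!\!\int_Ub(s,S(s),a)\,\bar\mu^K(s,\dd a)\,\dd s\\
&+\int_0^t\sigma(s,S(s))\,\dd W(s)+\int_0^tG\,\dd\bar\eta^K+o(1)
\end{aligned}
\end{equation}
in $L^1(P)$. In the same way,
\begin{equation}\label{projcost}
\E\Big[\int_0^T\!\!\int_Uf(s,S(s),a)\,\bar\mu^K(s,\dd a)\,\dd s+h(S(T))+\int_0^T\varphi\cdot\dd\bar\eta^K\Big]\to J(\mu,\eta).
\end{equation}

\emph{Step 3: passage to the limit.} Along a subsequence, $\bar\mu^K$ converges to a relaxed control $\bar\mu$, weakly against progressively measurable integrable $C(U)$-valued processes.

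Koml\'os' theorem \cite{K} states that a sequence bounded in $L^1$ has a subsequence all of whose subsequences converge almost surely in the Ces\`aro sense, to one integrable limit. Apply it diagonally to $\bar\eta^K(t)$, for $t$ in a countable dense set containing $T$. Then replace both controls by their Ces\`aro means. This preserves \eqref{proj}, \eqref{projcost} and the limit $\bar\mu$.

Now $\dd\bar\eta^K$ converges weakly, almost surely, to a random measure $\varpi$ on $[0,T]$. Put $\bar\eta(t)=\varpi([0,t))$. This process is adapted, left-continuous and nondecreasing, and it is integrable by Fatou's lemma.

For all but countably many $t<T$, we have $\varpi(\{t\})=0$ almost surely. For these $t$, the integrals $\int_0^tG\,\dd\bar\eta^K$ converge almost surely to $\int_0^tG\,\dd\bar\eta$, and they are uniformly integrable by \eqref{proj}. Taking weak limits in $L^1$, we find that \eqref{proj} holds at these times with $(\bar\mu,\bar\eta)$ and with no error term.

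Call the resulting right side $\bar X(t)$, for all $t\in[0,T]$. Since $\bar X=S$ almost everywhere, $\bar X$ solves the frozen equation. By left-continuity, $\Law\bar X(t)=\Law X(t)$ for all $t$. The means therefore agree, so $\bar X$ solves \eqref{state}. Finally, \eqref{projcost}, Fatou's lemma and $\varphi\ge0$ give $J(\bar\mu,\bar\eta)\le J(\mu,\eta)$.
\end{proof}

\begin{definition}
A reference system is \emph{universal in dimension $n$} if it has the following property. Whenever a problem with state in $\R^n$ satisfies (H1) and $\varphi\ge0$ and has a weakly optimal control, it has one on this system.
\end{definition}

\begin{corollary}
For every $d\ge1$, a separable reference system which is universal in dimension $n$ exists if and only if $n=1$.
\end{corollary}

\begin{proof}
For $n=1$ use Theorem \ref{pos}. For $n\ge2$ take $b=0$, $x_0=0$, $G=(e_1,e_2)$ and $\varphi=(1,1)$, and let all entries of $\sigma$ equal $1$. In the proof of Theorem \ref{neg}, (H2) was used only to show that $P(\Omega_0)>0$ and to bound the first two rows of $\sigma$ away from zero. Both facts hold for this system, so that proof applies.
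\end{proof}

\section{Necessary Optimality Conditions on an Arbitrary Basis}

By Theorem \ref{neg}, necessary conditions restricted to Brownian filtrations can miss every optimal control. We now remove that restriction. Define the Hamiltonian
\[
H(t,x,y,a,p,q)=b(t,x,y,a)\cdot p+\operatorname{tr}(\sigma(t,x,y)^*q)+f(t,x,y,a).
\]
Fix a square-integrable control $(\mu,\eta)$ on a reference system. Coefficients without arguments are evaluated along $(t,X(t),\E X(t))$ and averaged against $\mu(t,\dd a)$. In a general filtration the adjoint equation reads
\begin{equation}\label{adj}
\left\{
\begin{aligned}
\dd p(t)&=-\big(H_x(t)+\lambda(t)\big)\dd t+q(t)\,\dd W(t)+\dd N(t),\\
p(T)&=h_x+\bar\lambda,\qquad\lambda(t)=\E H_y(t),\qquad\bar\lambda=\E h_y .
\end{aligned}\right.
\end{equation}
Here $N$ is a square-integrable martingale with $N(0)=0$ and $\langle N,W\rangle=0$. The usual contraction argument applies, with the Kunita--Watanabe decomposition in place of martingale representation. It gives a unique solution with $p$ right-continuous and $\E\sup|p|^2+\E\int_0^T|q|^2\dd t<\infty$. We abbreviate $H(t,a)=H(t,X(t),\E X(t),a,p(t),q(t))$.

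\begin{theorem}[\textbf{Relaxed maximum principle in any filtration}]\label{smp}
Assume (H1). Let $(\mu,\eta)$ minimize $J$ among the square-integrable controls on all reference systems. Then, almost surely,
\begin{gather}
\int_UH(t,a)\,\mu(t,\dd a)=\min_{a\in U}H(t,a)\quad\text{for a.e. }t,\label{min}\\
\varphi+G^*p\ge0\ \text{ on }[0,T),\qquad\int_0^T(\varphi+G^*p)\cdot\dd\eta=0 .\label{slack}
\end{gather}
The corrected cost $\widetilde\Gamma=\Gamma+\int_0^T\lambda\cdot X\,\dd t+\bar\lambda\cdot X(T)$ satisfies
\begin{equation}\label{rep}
\widetilde\Gamma=\E\widetilde\Gamma+\int_0^Tp^*\sigma\,\dd W .
\end{equation}
If $\sigma\sigma^*$ is everywhere invertible, then $N=0$.
\end{theorem}

Conditions \eqref{min} and \eqref{slack} are the familiar ones. For a classical problem with a smooth value function, \eqref{rep} expresses the known relation between $p$ and the gradient of that function \cite{YZ}. Here we obtain it by varying the probability measure, and then use it to eliminate $N$. The variation is contained in the next lemma.

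Let $\mathcal M$ be the space of bounded martingales $M$ such that $\E M(T)=0$ and $\dd\langle M,W\rangle=\vartheta\,\dd t$ with $\vartheta$ bounded.

\begin{lemma}\label{var}
Under the assumptions of Theorem \ref{smp}, for every $M\in\mathcal M$ and every square-integrable control $(\nu,\xi)$ on the same system,
\begin{multline}\label{vi}
\E\Big[M(T)\Big(\widetilde\Gamma-\int_0^Tp^*\sigma\,\dd W\Big)\Big]+\E\int_0^T\!\!\int_UH(t,a)\,(\nu-\mu)(t,\dd a)\,\dd t\\
+\E\int_0^T(\varphi+G^*p)\cdot\dd(\xi-\eta)\ge0 .
\end{multline}
\end{lemma}

\begin{proof}
Let $\beta$ be a bounded progressively measurable process, let $c$ be a bounded measurable deterministic function, and let $A=\xi-\eta$. Consider the linear equation
\[
\dd z=\big(b_xz+b_y(\E z+c)+\beta\big)\dd t+\big(\sigma_xz+\sigma_y(\E z+c)\big)\dd W+G\,\dd A,\quad z(0)=0 .
\]
Set
\begin{align*}
\Lambda(\beta,c,A)=\E\Big[&\int_0^T\big(f_x\cdot z+f_y\cdot(\E z+c)\big)\dd t\\
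&+h_x\cdot z(T)+h_y\cdot(\E z(T)+c(T))\Big].
\end{align*}
Integrate $p\cdot z$ by parts. The martingale part of $z$ has zero covariation with $N$. Since $A$ is left-continuous, its mass at time $t$ is paired with $p(t)$. The local martingale terms have mean zero by the $L^2$ bounds. We obtain
\begin{equation}\label{dual}
\Lambda(\beta,c,A)=\E\int_0^Tp\cdot\beta\,\dd t+\E\int_0^Tp\cdot G\,\dd A+\int_0^T\lambda\cdot c\,\dd t+\bar\lambda\cdot c(T).
\end{equation}

For small $\varepsilon>0$ put
\[
P^\varepsilon=(1+\varepsilon M(T))P,\qquad W^\varepsilon=W-\int\frac{\varepsilon\vartheta}{1+\varepsilon M}\,\dd t .
\]
By Girsanov's theorem this is a new reference system. On it use the control $(\mu+\varepsilon(\nu-\mu),\eta+\varepsilon A)$, with state $X^\varepsilon$ and cost $J^\varepsilon\ge J(\mu,\eta)$.

Seen under $P$, the equation for $X^\varepsilon$ has the additional drift $-\varepsilon\sigma\vartheta/(1+\varepsilon M)$. Its mean-field argument is $\E X^\varepsilon(t)+\varepsilon\E[M(T)X^\varepsilon(t)]$. Gronwall's lemma gives $\E\sup|X^\varepsilon-X|^2\le C\varepsilon^2$. The derivatives of the coefficients are bounded and continuous. By Taylor's formula, dominated convergence and Gronwall's lemma again,
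\[
\E\sup_t\big|\varepsilon^{-1}(X^\varepsilon(t)-X(t))-z(t)\big|^2\to0,
\]
where $z$ corresponds to
\[
\beta=\int_Ub(t,X,\E X,a)\,(\nu-\mu)(t,\dd a)-\sigma\vartheta,\qquad c(t)=\E[M(T)X(t)].
\]
Hence $\varepsilon^{-1}(J^\varepsilon-J)$ tends to
\begin{multline*}
\E[M(T)\Gamma]+\Lambda(\beta,c,A)+\E\int_0^T\varphi\cdot\dd A\\
+\E\int_0^T\!\!\int_Uf(t,X,\E X,a)\,(\nu-\mu)(t,\dd a)\,\dd t,
\end{multline*}
and this limit is nonnegative. To get \eqref{vi}, insert \eqref{dual} and use
\[
\E\int_0^Tp\cdot\sigma\vartheta\,\dd t=\E\Big[M(T)\int_0^Tp^*\sigma\,\dd W\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Take $M=0$ in \eqref{vi}. With $\xi=\eta$, and with $\nu$ concentrated on a measurable minimizer of $H(t,\cdot)$, we get \eqref{min}. Next take $\nu=\mu$ and $\xi=\eta+e_l\mathbf 1_B\mathbf 1_{(t,T]}$, where $t<T$ and $B\in\F_t$. By right-continuity of $p$, this gives the inequality in \eqref{slack}. The choice $\xi=0$ then gives the equality.

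Let $\mathcal N\subset L^2(P)$ consist of the terminal values of the martingales that vanish at zero and are orthogonal to $W$. The bounded elements of $\mathcal N$ are dense in $\mathcal N$. Indeed, the projections of bounded variables on $\mathcal N$ are dense. The corresponding martingales have bounded jumps, because integrals against $W$ are continuous. So they can be approximated by bounded ones by stopping.

Every centered square-integrable variable is the sum of a centered $\F_0$-measurable variable, an integral against $W$, and an element of $\mathcal N$. Truncating and stopping, we conclude that $\{M(T):M\in\mathcal M\}$ is dense among these variables. Apply \eqref{vi} to $\pm M$ with $(\nu,\xi)=(\mu,\eta)$. This gives \eqref{rep}.

Now suppose that $\sigma\sigma^*$ is invertible. Let $L\in\mathcal N$ with $|L|\le1/2$. We add to the space a sign $e$ which is revealed at time zero:
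\[
\widehat\Omega=\Omega\times\{-1,1\},\quad\widehat\F_t=\F_t\otimes2^{\{-1,1\}},\quad\widehat P(\dd\omega,\{e\})=\tfrac12(1+eL(\omega))P(\dd\omega).
\]
The martingale closed by $L$ is orthogonal to $W$. So $W$ is a Brownian motion under both $(1\pm L)P$, and hence on the enlarged basis. The marginal of $\widehat P$ on $\Omega$ is $P$. Thus $(\mu,\eta)$ has the same state and cost there, and it is still a minimizer. Let $(\hat p,\hat q,\widehat N)$ and $\hat\lambda$ be given by \eqref{adj} on the enlarged basis.

For every $c$, the number $\Lambda(0,c,0)$ is the same on both bases. By \eqref{dual}, $\hat\lambda=\lambda$ almost everywhere. Hence $\widetilde\Gamma$ is also the same. Subtracting the two identities \eqref{rep}, we get
\[
\int_0^T(\hat p-p)^*\sigma\,\dd W=0 .
\]
By the It\^o isometry and nondegeneracy, $\hat p=p$ almost everywhere. By right-continuity and the terminal condition, $\hat p=p$ at all times. Taking covariations with $W$ gives $\hat q=q$, and then \eqref{adj} gives $\widehat N=N$.

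Since $e$ is $\widehat\F_0$-measurable,
\[
\E[L\,N(T)]=\widehat\E[e\,\widehat N(T)]=0 .
\]
The components of $N(T)$ belong to $\mathcal N$ and are orthogonal to a dense subspace of it. Therefore $N=0$.
\end{proof}

\begin{remark}
With $N=0$, equation \eqref{adj} is the adjoint equation (4.3.1) of \cite{Z}. Theorem \ref{smp} applies to the optimal controls of Theorem \ref{neg}(ii). For the cost that excludes all L\'evy bases, the optimal state and its adjoint solve a forward-backward system driven by $W$ alone. Yet this solution cannot be realized in any Brownian filtration.
\end{remark}

\begin{remark}
The results have the following limits. The costs in Theorem \ref{neg} depend on time and are not analytic. Systems with $n\ge2$ and $\operatorname{rank}G=1$ are covered by neither Theorem \ref{neg} nor Theorem \ref{pos}. Theorem \ref{pos} transfers a weakly optimal control but does not assert that one exists, and it guarantees only integrability of $\bar\eta(T)$.
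\end{remark}

\end{document}
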